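# A Criterion for Selecting Among All Nonnegative Kernels in Periodic Regression, with a Sharp Threshold for the Smoothness of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a criterion that selects the entire kernel of the Nadaraya-Watson estimator. We compare it with an oracle that knows the law of the data and may use any even nonnegative kernel. The covariate lies on the $d$-dimensional torus, and its density is bounded above and below and has Hölder smoothness $s>0$. The response is bounded, with conditional variance bounded below. If $s>d/2$, the selected estimator attains the design-weighted integrated mean square error of the oracle with asymptotic factor one, for every nonconstant regression function of positive Sobolev smoothness. It then also does as well as every fuzzy set estimator with an even membership function. If $s<d/2$, every estimator loses a power of $n$ in the worst case. In that range our oracle inequality has remainder $n^{-(4s+2d)/(4s+3d)}$, which is optimal up to logarithms. For $s\le d/3$ this upper bound requires a known design density.

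## 1. Introduction

The Nadaraya-Watson estimator of a regression function $r$ averages the responses with weights given by a kernel. The fuzzy set estimator, which goes back to the thinned point processes of Falk and Liese [2], keeps each observation with a probability given by a membership function and averages the responses kept. Fajardo [1] sought a membership function whose integrated mean square error (IMSE) is at most that of every kernel estimator. The comparison asserted in [1, (3.30)] does not hold (see Proposition 2.5 and Example 4.1). The question behind it remains: can one estimator do as well as the best kernel, whatever that kernel is?

The best kernel depends on the unknown law. It may be anisotropic, multimodal, or spread over a fine lattice that matches a hidden period of $r$. Cross-validation over all kernels cannot find it, since that criterion sees a kernel only at the finitely many differences $X_i-X_j$.

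Earlier results restrict the competitors. Stone [3] and Härdle and Marron [4] select a bandwidth with asymptotic factor one, and Hall and Marron [5] also select the order of the kernel. Kneip [6] treats ordered smoothers, and Rigollet [7] treats density kernels with monotone Fourier transform. The methods in [8–11] choose from a prescribed collection, at a price that reflects its size. Closest in spirit are Juditsky and Nemirovski [12] and Ostrovsky et al. [13], who compete with an unknown convolution filter on a regular grid, at a logarithmic price or under a subspace assumption. We know of no earlier result for all kernels under a random design.

In this paper we answer the question for periodic designs and even nonnegative kernels. The answer depends on the design density $f$. When $f$ is constant, all population smoothers are convolutions and commute. Otherwise the ratio form of the estimator couples the kernel with $f$, and a well estimated regression function can contain a small term that records many details of the kernel. If $f$ has smoothness $s>d/2$, these details cost a negligible part of the oracle's risk. If $s<d/2$, they can cost polynomially more, and we determine the exponent.

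The upper bound uses Maurey's empirical method [14], the covering of a large spectrum by a dissociated set as in Chang [15] (see also [16]), the exponential weights of Combes and Thomas [17], and a complexity penalty of the type used by Barron [18]. The lower bound adapts the corrector of periodic homogenization [19].

Section 2 defines the estimators and describes their risk. Section 3 contains the criterion and the main results, and Section 4 gives two examples. The proofs occupy Sections 5–7.

## 2. Kernel and Fuzzy Set Estimators of the Regression Function and Their Risk

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. For $j\in\mathbb Z^d$ we write $|j|$ for the maximum norm, $e_j(x)=e^{2\pi\mathrm i j\cdot x}$, and $u[j]=\int u\bar e_j$. A trigonometric polynomial has degree at most $m$ if its frequencies satisfy $|j|\le m$. The norm of $L^2(\mathbb T)$ is $\|\cdot\|$.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb T\times\mathbb R$, where $X$ has density $f$. Put $r(x)=\mathbb E[Y\mid X=x]$, $\phi(x)=\mathbb E[Y^2\mid X=x]$, and
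$$\mathrm{IMSE}[\hat r]=\mathbb E\int(\hat r-r)^2f .$$

**Definition 2.1.** A *kernel* is any even Borel function $K:\mathbb T\to[0,\infty)$. With $0/0=0$, set
$$\hat r_{n,K}(x)=\frac{\sum_{i\le n}Y_iK(X_i-x)}{\sum_{i\le n}K(X_i-x)},\qquad R_n(K)=\mathrm{IMSE}[\hat r_{n,K}],\qquad \rho_n=\inf_KR_n(K). \tag{2.1}$$

The bandwidth is part of $K$, and $K=0$ is allowed.

**Definition 2.2.** Let $\varphi:\mathbb T\to[0,1]$ be even and Borel, and let $\xi_i$ be independent uniform variables on $[0,1]$, independent of the data. The *fuzzy set estimator* $\hat r_n^\varphi(x)$ is the mean of the $Y_i$ for which $\xi_i\le\varphi(X_i-x)$. It is $0$ if there are none.

We use the following conditions.

(C1) $|Y|\le1$ and $\mathrm{Var}[Y\mid X]\ge\sigma^2>0$ almost surely.

(C2) $1/F\le f\le F$.

(C3) For each integer $m\ge1$, some trigonometric polynomial of degree at most $m$ is uniformly within $Fm^{-s}$ of $f$. Here $s>0$.

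By Jackson's theorem, densities in the Hölder class $C^s$ satisfy (C3) for some $F$. Positive constants $c,C$ depend only on $d,s,F,\sigma$ and may change at each occurrence. We take $n$ large in terms of the same quantities.

Let $\mathcal K$ be the set of kernels with $\int K=1$ and $\sup K\le n$. For $K\in\mathcal K$ define
$$V_K=\int K^2,\qquad p_K=K*f,\qquad r_K=\frac{K*(fr)}{p_K},\qquad B(K)=\int(r_K-r)^2f,$$
$$\beta_K(t)=\int\frac{f(x)f(x+t)}{p_K(x)^2}\left\{\phi(x+t)-2r_K(x)r(x+t)+r_K(x)^2\right\}dx,$$
$$A(K)=B(K)+\frac1n\int K^2\beta_K. \tag{2.2}$$
Under (C1) and (C2) we have $c\le\beta_K\le C$ and $1\le V_K\le n$. Hence $cV_K/n\le A(K)\le C$.

The next two lemmas reduce the exact risk to $A$. They and Proposition 2.5 are proved in Section 5.

**Lemma 2.3.** *Under (C1) and (C2), for $K\in\mathcal K$ and $n/2\le n'\le n$,*
$$|R_{n'}(K)-A(K)|\le C\left(1-n'/n+\sqrt{\sup K/n}\right)A(K).$$

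**Lemma 2.4.** *Under (C1) and (C2), let $0<\gamma\le c$ and let $K$ be a kernel with $R_n(K)\le\gamma^5$. Then either $R_n(0)\le(1+C\gamma)R_n(K)$, or there is $K_1\in\mathcal K$ with $\sup K_1\le C\gamma^2n$ and $A(K_1)\le(1+C\gamma)R_n(K)$.*

**Proposition 2.5.** *Under (C1) and (C2), every fuzzy set estimator satisfies*
$$\rho_n\le\mathrm{IMSE}[\hat r_n^\varphi]+C\,\mathrm{IMSE}[\hat r_n^\varphi]^{5/4}.$$

Thus $\rho_n$ is a benchmark for both families of estimators.

## 3. Statistical Methodology

Put
$$\ell=\log n,\qquad \varepsilon=1/\ell,\qquad N=\lceil e^{\ell^2}\rceil,\qquad k=\lceil n/\ell\rceil,\qquad n'=n-2k.$$
Let $P_m$ be convolution with the $d$-fold product of de la Vallée Poussin kernels. This product has degree at most $2m$, supremum at most $Cm^d$, and $L^1$ norm at most $3^d$. The operator fixes polynomials of degree at most $m$, so (C3) gives $\|f-P_mf\|_\infty\le Cm^{-s}$.

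The criterion has three steps.

*Pilot.* If $f$ is known, let $\hat f=P_Nf$. Otherwise apply $P_b$, with $b=\lceil(n^{3/5}\ell^{-6})^{1/d}\rceil$, to the empirical measure of $X_1,\dots,X_k$. Round the sine and cosine coefficients to multiples of $n^{-3}$ to obtain $\hat f$. The rounding only serves to avoid questions of measurability.

*Libraries.* For $1\le q,v\le n$, let $\mathcal L_{q,v}$ be the finite set of kernels constructed from $\hat f$ in Lemma 6.4, with the zero kernel added.

*Selection.* Compute each $\hat r_{n',K}$ from the $n'$ middle observations. Choose $q$, $v$ and $K\in\mathcal L_{q,v}$ to minimize
$$\sum_{i>n-k}\{Y_i-\hat r_{n',K}(X_i)\}^2+\ell\log\left(n^3\,\#\mathcal L_{q,v}\right). \tag{3.1}$$

We call the result $\tilde r_n$. It is a Nadaraya-Watson estimator with a data-driven kernel, and it does not use $s$, $F$ or $\sigma$. Define
$$T_n=\sum_{|j|>N}|r[j]|^2,\qquad \kappa_n=\begin{cases}n^{-1},&s>d/2,\\ n^{-(4s+2d)/(4s+3d)},&0<s\le d/2.\end{cases}$$

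**Theorem 3.1.** *Assume (C1)–(C3), and that $s>d/3$ or $f$ is known. Then*
$$\mathrm{IMSE}[\tilde r_n]\le\left(1+\frac C{\log n}\right)\rho_n+C\rho_n^{6/5}+(\log n)^C\kappa_n+CT_n\log n. \tag{3.2}$$

Since $N$ grows faster than every power of $n$, any positive smoothness of $r$ makes $T_n$ negligible.

**Corollary 3.2.** *Fix a law satisfying (C1)–(C3) with $s>d/2$, where $f$ is unknown. Suppose that $r$ is not almost everywhere constant and that $\sum_j|j|^\alpha|r[j]|^2<\infty$ for some $\alpha>0$. Then*
$$\limsup_{n\to\infty}\frac{\mathrm{IMSE}[\tilde r_n]}{\inf_K\mathrm{IMSE}[\hat r_{n,K}]}\le1,\qquad \limsup_{n\to\infty}\frac{\mathrm{IMSE}[\tilde r_n]}{\inf_\varphi\mathrm{IMSE}[\hat r_n^\varphi]}\le1 .$$

The next theorem shows that neither the threshold $d/2$ nor the exponent in $\kappa_n$ below it can be improved.

**Theorem 3.3.** *Let $0<s<d/2$ and $n^{-4/5}\le\rho\le4^{-4}$. There are a density $f$ and a finite family of laws with design density $f$ such that the following hold.*

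*(i) Each law satisfies (C1)–(C3) with $F=2$ and $\sigma^2=3/4$, and has $T_n=0$ and $\rho_n\le C\rho$.*

*(ii) Every estimator $\hat r$, even one that knows $f$, satisfies under at least one of these laws*
$$\mathrm{IMSE}[\hat r]\ge\frac{c\,(n\sqrt\rho)^{d/(2s+2d)}}{n(\log n)^4}. \tag{3.3}$$

*Remark 3.4.* With $\rho=n^{-4/5}$, (3.3) shows that every estimator can be worse than the oracle by the factor
$$c\,n^{(d-2s)/(10s+10d)}(\log n)^{-4}.$$
With $\rho=\kappa_n\ell^{-8}$, the right side of (3.3) is at least $c\kappa_n\ell^{-6}$. Hence the remainder in (3.2) cannot be replaced by $o(\kappa_n\ell^{-6})$, even if $\rho_n$ is given an arbitrary constant factor. The exponent of $\kappa_n$ runs from $2/3$ to $4/5$ as $s$ runs from $0$ to $d/2$.

*Remark 3.5.* Theorem 3.3 is a worst-case statement, and its laws depend on $n$. We do not decide whether Corollary 3.2 holds at $s=d/2$, or whether (3.2) holds for unknown $f$ when $s\le d/3$. The libraries are very large, and we make no claim of computational efficiency.

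## 4. Examples

*Example 4.1.* The membership function proposed in [1, (3.29)] is $\varphi(u)=(1-(16u/25)^2)_+$. It has $\int\varphi=25/12$, and $\varphi/\int\varphi$ has second moment $125/256$. This violates the constraint in [1] that the second moment be at most $1/5$. Substitution in [1, (3.7) and (3.15)] gives an asymptotic IMSE equal to $(5/4)^{4/5}\approx1.195$ times that of the Epanechnikov kernel, in agreement with Proposition 2.5.

*Example 4.2.* Assume (C1), let $X$ be uniform, and let $r(x)=\psi(j\cdot x)$. Here $\psi$ is a fixed nonconstant $C^2$ function on the circle, and $j\in\mathbb Z^d$ is unknown with $0<|j|\le n^{100}$. The function
$$K(t)=\left(1-\mathrm{dist}(j\cdot t,\mathbb Z)^2/h^2\right)_+$$
is a kernel. It yields the one-dimensional Epanechnikov estimator based on $j\cdot X_i$ modulo $1$. Since $T_n=O(1/n)$, Theorem 3.1 shows that $\tilde r_n$ asymptotically does at least as well as this estimator with the true $j$ and the best $h$. This holds although the period of $r$ may be far below the spacing of the design points.

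## 5. Proofs of the Results in Section 2

*Proof of Lemma 2.3.* Fix $x$, and first take the sample size to be $n$. Write $W_i=K(X_i-x)$, $\mu=\mathbb EW_1$ and $\hat r=\hat r_{n,K}(x)$. Put
$$U=\frac{\sum W_i(Y_i-r_K(x))}{n\mu},\qquad Z=\frac{\sum W_i}{n\mu}-1,\qquad w=\frac{\mathbb EW_1^2}{n\mu^2},\qquad \chi=\frac{\sup K}{n\mu}.$$
Then $U$ and $Z$ are centered, $w\le\chi\le C$, and $\mathbb EU^2\ge\sigma^2w$. Also
$$\mathbb EU^4+\mathbb EZ^4\le C(w^2+\chi^2w)\le C\chi w.$$
The identity $(\hat r-r_K(x))(1+Z)=U$ holds even when all $W_i$ vanish. Using it twice gives
$$\hat r-r_K(x)=U-UZ+(\hat r-r_K(x))Z^2 .$$
The last two terms have $L^2(\mathbb P)$ norm at most $C\sqrt{\chi w}$. Therefore
$$\mathbb E(\hat r-r(x))^2=\left(1+O(\sqrt\chi)\right)\left\{(r_K(x)-r(x))^2+\mathbb EU^2\right\}. \tag{5.1}$$
The expression in braces integrates against $f$ to $A(K)$. With $n'$ observations the same argument applies, and $\mathbb EU^2$ is multiplied by $n/n'$. □

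*Proof of Lemma 2.4.* Choose a level $y\ge0$ and a symmetric Borel set $S$ of measure $\gamma/n$ with $\{K>y\}\subset S\subset\{K\ge y\}$. Put $K_0=K1_{S^c}$ and $I=\int K_0$.

Fix $x$ and call observation $i$ a *hit* if $X_i-x\in S$. A hit has probability $p\in[\gamma/(Fn),F\gamma/n]$. With probability at least $1-F\gamma$ there is no hit, and then $\hat r_{n,K}(x)=\hat r_{n,K_0}(x)$. If $I=0$, this gives the first alternative.

Suppose $I>0$. With probability at least $c\gamma$ there is exactly one hit. Given this, Markov's inequality shows that $\sum K_0(X_i-x)\le4nFI$ with probability at least $1/2$. The hit then has weight at least $y/(y+4nFI)$. Considering the conditional variance given the covariates, we obtain
$$\gamma^5\ge R_n(K)\ge c\gamma\left(\frac y{y+4nFI}\right)^2.$$
Hence $K_1=K_0/I$ satisfies $\sup K_1\le y/I\le C\gamma^2n\le n$.

Given that there is no hit, the observations are independent and identically distributed. This conditioning leaves $r_{K_1}(x)$ unchanged and multiplies $\mathbb EU^2$ by $1-p$. Applying (5.1) conditionally and integrating gives $R_n(K)\ge(1-C\gamma)A(K_1)$. □

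*Proof of Proposition 2.5.* Write $\rho^\varphi=\mathrm{IMSE}[\hat r_n^\varphi]$. Since $\rho_n\le1$, it suffices to prove $\rho_n\le(1+C\gamma)\rho^\varphi$ whenever $\rho^\varphi\le\gamma^4$ and $0<\gamma\le c$. Put $y=n\int\varphi$. If $y\le\gamma$, no observation is kept with probability at least $1-F\gamma$, so $\rho^\varphi\ge(1-F\gamma)R_n(0)$.

Let $y>\gamma$ and $K=\varphi/\int\varphi$. At $x$, the number $\tau$ of observations kept is binomial with success probability $\alpha=\mathbb E\varphi(X-x)$, where $y/F\le n\alpha\le Fy$. Given $\tau$, the responses kept are independent, with mean $r_K(x)$ and variance
$$\varsigma^2=\alpha^{-1}\mathbb E\left[\varphi(X-x)(Y-r_K(x))^2\right]\ge\sigma^2 .$$
The Cauchy-Schwarz inequality gives $\mathbb E[\tau^{-1};\tau>0]\ge\mathbb P(\tau>0)^2/(n\alpha)$. So the mean square error at $x$ is at least
$$(1-e^{-n\alpha})^2\left\{(r_K(x)-r(x))^2+\varsigma^2/(n\alpha)\right\}.$$
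Thus $\gamma^4\ge c\min(y,1/y)$, which forces $\sup K/n\le1/y\le C\gamma^4$. Since $\varphi\ge\varphi^2$, we have $\varsigma^2/(n\alpha)\ge\mathbb EU^2$. Hence $\rho^\varphi\ge(1-e^{-y/F})^2A(K)$, and Lemma 2.3 completes the proof. □

## 6. Proof of Theorem 3.1

Write $\Delta_tu=u(\cdot+t)-u$. For $K\in\mathcal K$ put
$$D_K(j)^2=\int K|e_j-1|^2=2-2K[j],\qquad \mathcal E_K(u)=\int K(t)\|\Delta_tu\|^2dt=\sum_jD_K(j)^2|u[j]|^2 .$$
For an even integrable function $H$ define
$$G_H(u,g)=\int H(t)\,g(\cdot+t)\,\Delta_tu\,dt=H*(gu)-u\,(H*g).$$
This expression is linear in each of $H,u,g$ and vanishes for constant $u$. Moreover,
$$G_K(r,f)=p_K(r_K-r).$$
When $K$ is fixed, we abbreviate $D=D_K$, $V=V_K$, $B=B(K)$, $A=A(K)$ and $\mathcal E=\mathcal E_K(r)$. We also put $r^\circ=\sum_{0<|j|\le N}r[j]e_j$.

### 6.1. The spectrum of a well estimated function

**Lemma 6.1.** *Let $K\in\mathcal K$.*

*(i) $D$ is even and subadditive, and $\#\{j:D(j)\le1\}\le4V$. For $0<y\le1$ we have $\#\{j\ne0:D(j)\le y\}\le8yV$. For $j\ne0$ we have $D(j)\ge1/(4V)$.*

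*(ii) Under (C1) and (C2), $\|r-r[0]\|^2\le CV^4B$ and*
$$\mathcal E\le C\min(A^{1/2},n^2A^3)\le Cn^{2/5}A. \tag{6.1}$$

*Proof.* Subadditivity is the triangle inequality in $L^2(K)$. If $D(j)\le1$ then $K[j]\ge1/2$, and $\sum K[j]^2=V$. This gives the first count.

Let $E=\{D\le y\}$ and $b=\lfloor1/y\rfloor\ge1/(2y)$. The $b$-fold sumset of $E$ lies in $\{D\le1\}$. It has at least $b(\#E-1)+1$ elements, because $\mathbb Z^d$ is an ordered group. This gives the second count. Nonzero elements of $E$ occur in pairs $\pm j$, so there are none if $y<1/(4V)$.

For real $\psi\in L^2$, the symmetry of $K$ gives
$$\int K(t)\,\big\langle f\,f(\cdot+t)\,\Delta_tr,\ \Delta_t\psi\big\rangle\,dt=-2\big\langle fG_K(r,f),\psi\big\rangle\le C\sqrt B\,\|\psi\|. \tag{6.2}$$
Take $\psi=r-r[0]$. The left side is at least $\mathcal E/F^2$, and $\|\psi\|\le\min(1,4V\sqrt{\mathcal E})$ by (i). Hence $\mathcal E\le C\min(\sqrt B,V^2B)$ and $\|\psi\|^2\le CV^4B$.

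Now use $B\le A$ and $V\le CnA$. The last inequality in (6.1) follows by taking a geometric mean with weights $4/5$ and $1/5$. □

The next lemma shows that the spectrum of $r$ is concentrated near the frequencies where $D$ is small.

**Lemma 6.2.** *Assume (C1)–(C3). Let $K\in\mathcal K$, $C\le m\le n$ and $f_m=P_mf$. There is a bounded function $\omega>0$ on $\mathbb Z^d$, with Fourier multiplier $\Omega$, such that:*

*(i) every $j$ can be written $j=i+l$ with $D(i)\le\omega(j)$ and $|l|\le m\ell^2$;*

*(ii) $\|\Omega^2(f_mr^\circ)\|\le C\left(\sqrt B+m^{-s}\sqrt{\mathcal E}\right)$.*

*Proof.* Partition $\mathbb Z^d$ into cubes of side $4m+1$ centered on $(4m+1)\mathbb Z^d$. Measure distances between cubes by the maximum norm of their indices. Let $\omega$ be constant on each cube $Q$, with value
$$\omega(Q)=\min_{Q'}\ e^{\mathrm{dist}(Q,Q')/J}\ \min_{i\in Q'}\max\left\{D(i),\frac1{4V}\right\},$$
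where $J$ is a constant fixed below.

The function $\omega$ is even, $1/(4V)\le\omega\le2$, and $\omega(j)\le D(j)$ for $j\ne0$. Its values on adjacent cubes differ by a factor at most $e^{1/J}$. The minimizing cube is at distance at most $J\log(8n)$, which proves (i) for large $n$.

Let $h$ be a trigonometric polynomial of degree at most $4m$, acting by multiplication. Let $\Pi_Q$ be the Fourier projection on $Q$. Then
$$\Omega h\Omega^{-1}-h=\sum_{z\in\{-1,0,1\}^d}\ \sum_Q\left(\frac{\omega(Q+z)}{\omega(Q)}-1\right)\Pi_{Q+z}\,h\,\Pi_Q,$$
where $Q+z$ is the cube with index shifted by $z$. For fixed $z$ the blocks have orthogonal domains and orthogonal ranges. This argument, applied also to $\Omega^2$, gives the operator bounds
$$\|\Omega h\Omega^{-1}-h\|\le3^d(e^{1/J}-1)\|h\|_\infty,\qquad \|\Omega^2h\Omega^{-2}\|\le C\|h\|_\infty. \tag{6.3}$$

Put $u=\Omega(r-r[0])$, $\psi=\Omega u$ and $h_t=f_m\,f_m(\cdot+t)$. For $m\ge C$ we have $1/(4F^2)\le h_t\le4F^2$. Choose $J$ so that the first bound in (6.3) is at most $1/(8F^2)$ for every $h_t$. Then
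$$\langle h_t\Delta_tr,\Delta_t\psi\rangle=\langle\Omega h_t\Omega^{-1}\Delta_tu,\Delta_tu\rangle\ge\frac{\|\Delta_tu\|^2}{8F^2}.$$
Also $\|f\,f(\cdot+t)-h_t\|_\infty\le Cm^{-s}$. The bounds on $\omega$ give $\mathcal E_K(\psi)\le4\mathcal E_K(u)$ and $\|\psi\|^2\le\mathcal E_K(u)$. Substituting in (6.2) yields
$$\mathcal E_K(u)\le C\left(\sqrt B+m^{-s}\sqrt{\mathcal E}\right)\mathcal E_K(u)^{1/2}.$$
Finally, (6.3) gives $\|\Omega^2(f_mr^\circ)\|\le C\|\Omega^2r^\circ\|\le C\|\psi\|\le C\mathcal E_K(u)^{1/2}$. □

### 6.2. The libraries

Fix $1\le q\le n$, and put
$$\eta=\frac{\ell^2}{\sqrt q},\qquad m=\lceil q^{1/d}\rceil,\qquad M=m\ell^2,\qquad y_0=\ell^{-6},\qquad g=\hat f-P_m\hat f.$$
The polynomial $g$ has degree at most $2N$. By Bernstein's inequality its Lipschitz constant is at most $CN\|g\|_\infty$.

**Lemma 6.3.** *Let $t\mapsto\Psi_t$ be an $N^3$-Lipschitz map from $\mathbb T$ into the unit ball of a Hilbert space, or of $\mathbb C^b$ with the maximum norm and $b\le N^{3d}$. The vectors $\int\Psi_t\,\mu(dt)$, where $\mu$ ranges over complex measures of total variation at most $1$, can be covered by $\exp(Cq\ell^2)$ balls of radius $\eta$.*

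*Proof.* This is Maurey's argument. Write the vector as $\mathbb E[\zeta\Psi_t]$, with $t$ and $\zeta$ random and $|\zeta|\in\{0,1\}$. Some average of $q$ independent copies is within $C\ell/\sqrt q$ of it. This follows from the variance formula in the Hilbert case, and from Hoeffding's inequality and a union bound in the other case.

Round the $q$ points to a grid of mesh $N^{-4}$ and the phases to a grid of mesh $1/n$. The total error is at most $\eta$, and there are at most $\exp(Cq\ell^2)$ rounded averages. □

**Lemma 6.4.** *For $1\le v\le n$ there is a set $\mathcal L_{q,v}\subset\mathcal K$, depending only on $n,d,q,v,\hat f$, such that*
$$\log(1+\#\mathcal L_{q,v})\le q\ell^{2d+7}+v\ell^{-3} \tag{6.4}$$
*and the following holds. Let $K\in\mathcal K$ with $\lceil V_K\rceil=v$, let $|r|\le1$, and put*
$$a=\sum_{0<|j|\le N,\ D(j)\le y_0}r[j]e_j .$$
*Then some $K'\in\mathcal L_{q,v}$ has $V_{K'}\le v$ and $\sup K'\le2\sup K$, and $H=K'-K$ satisfies:*

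*(a) $|H[j]|\le2\eta$ and $|(K'^2-K^2)[j]|\le2\eta v$ for $|j|\le3N$;*

*(b) $|H[i+l]|\le2\ell^{12}\eta D(i)^2+n^{-2}$ for $|i|\le2N$ and $|l|\le M$;*

*(c) $\|H*g\|_\infty\le3\eta\|g\|_\infty$;*

*(d) $\|G_H(a,g)\|\le C\eta\|g\|_\infty\left(\sqrt{\mathcal E}+1/n\right)$.*

*Proof.* Call $y$ a *level* if $y=2^{-b}y_0\ge1/(4n)$ for an integer $b\ge0$. There are at most $2\ell$ levels.

*Step 1: labels.* A label consists of:

- integers $1\le w\le n$ and $0\le w'\le4n$;
- for each level $y$, a symmetric set $\Lambda_y$ of at most $4\ell$ frequencies with $|\lambda|\le2N$;
- a trigonometric polynomial $\tilde a$ of degree at most $N$, with $\|\tilde a\|\le2$ and at most $8y_0v$ nonzero coefficients, all in $n^{-3}(\mathbb Z+\mathrm i\mathbb Z)$.

The logarithm of the number of labels is at most $C\ell^4+Cy_0v\ell^2$. The *class* of a label is the set of $K\in\mathcal K$ such that
$$\lceil V_K\rceil=v,\qquad \sup K\le w,\qquad \mathcal E_K(\tilde a)^{1/2}\le w'/n,\qquad D_K\le y\ \text{ on each }\Lambda_y .$$

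*Step 2: cells.* We partition each class into cells so that any two kernels $K,K'$ in a cell satisfy (a), (c), and the following three bounds, where $H=K'-K$:
$$|H[\lambda+l]|\le n^{-3}\qquad\Big(\lambda\in\{0\}\cup\bigcup_y\Lambda_y,\ |l|\le M\Big), \tag{6.5}$$
$$\left|\int H(e_\lambda-1)(e_{\lambda'}-1)e_j\right|\le2\eta y^2\qquad(\lambda,\lambda'\in\Lambda_y,\ |j|\le N^2), \tag{6.6}$$
$$\|G_H(\tilde a,g)\|\le2\eta\|g\|_\infty(w'+1)/n. \tag{6.7}$$

For (6.5), divide $[-1,1]$ into intervals of length $n^{-3}$ for each of the at most $Cq\ell^{2d+2}$ coefficients involved.

For (a) and (6.6), apply Lemma 6.3 with $\Psi_t=(e_j(t))_{|j|\le N^2}$ to the measures with densities $K$, $K^2/v$ and $y^{-2}K(e_\lambda-1)(e_{\lambda'}-1)$. Each has total variation at most $1$ throughout the class.

Conditions (c) and (6.7) are trivial if $g=0$. Otherwise, for (c), apply the lemma to the measure $K(t)\,dt$ with $\Psi_t=(g(x+t)/\|g\|_\infty)_x$, where $x$ runs over a grid of mesh $N^{-2}$. The Lipschitz bound on $g$ extends the estimate to all $x$.

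For (6.7), apply the lemma in $L^2$ with
$$\Psi_t=\frac{g(\cdot+t)\,\Delta_t\tilde a}{\|g\|_\infty(\|\Delta_t\tilde a\|+1/n)},\qquad \mu(dt)=\frac{K(t)\,(n\|\Delta_t\tilde a\|+1)}{w'+1}\,dt .$$
This map is $CnN$-Lipschitz, and $\mu$ has mass at most $1$ by the Cauchy-Schwarz inequality.

We have used Lemma 6.3 at most $C\ell^4$ times. Take the common refinement of all these partitions. Let $\mathcal L_{q,v}$ consist of one kernel from each nonempty cell of each class. The counts above give (6.4).

*Step 3: the label of $K$.* For each level $y$, choose a maximal subset of
$$E_y=\{i:D(i)\le y,\ |i|\le2N\}$$
whose subset sums are all distinct. It has at most $2\ell$ elements. Otherwise $\lfloor2\ell\rfloor$ of them would have more than $4n$ distinct subset sums, each with $D\le2\ell y_0\le1$, contrary to Lemma 6.1.

Let $\Lambda_y$ consist of these elements and their negatives. By maximality, every element of $E_y$ is a sum of at most $2\ell$ elements of $\Lambda_y$.

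By Lemma 6.1, $a$ has at most $8y_0v$ terms. Round its coefficients to obtain $\tilde a$ with $\|a-\tilde a\|\le n^{-2}$. Put $w=\lceil\sup K\rceil$ and $w'=\lceil n\mathcal E_K(\tilde a)^{1/2}\rceil$. Then $K$ belongs to the class of this label. Let $K'$ be the representative of its cell.

Property (d) follows from (6.7), from $\mathcal E_K(a)\le\mathcal E$, and from $\|G_H(a-\tilde a,g)\|\le4n^{-2}\|g\|_\infty$.

It remains to prove (b). For $i=0$ it follows from (6.5), and for $D(i)>y_0$ it follows from (a). Otherwise choose a level $y$ with $D(i)\le y<2D(i)$, and write $i=\lambda_1+\dots+\lambda_p$ with $p\le2\ell$ and all $\lambda_b\in\Lambda_y$. Telescoping twice gives
$$e_i=1+\sum_b(e_{\lambda_b}-1)+\sum_{b<b'}(e_{\lambda_b}-1)(e_{\lambda_{b'}}-1)\,e_{\lambda_1+\dots+\lambda_{b-1}} .$$
Multiply by $He_l$ and integrate. By (6.5) and (6.6),
$$|H[i+l]|\le(1+4\ell)n^{-3}+4\ell^2\eta y^2,$$
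which implies (b). □

### 6.3. The risk of a representative

Put $\delta=n^{-1/5}\varepsilon$.

**Lemma 6.5.** *Assume (C1)–(C3), $\|\hat f-f\|_\infty\le\delta$ and $\ell^{30}\le q\le n$. The kernel $K'$ of Lemma 6.4 satisfies*
$$A(K')\le(1+C\varepsilon)A+C\ell^{29}q^{-1-2s/d}\mathcal E+C\ell T_n. \tag{6.8}$$

*Proof.* The condition on $q$ gives $\ell^{12}\eta\le\varepsilon$. Decompose
$$f=f_m+g+\nu,\qquad \nu=(I-P_m)(f-\hat f).$$
Then $\|\nu\|_\infty\le C\delta$ and $\|g\|_\infty\le C(m^{-s}+\delta)$. By (b) with $i=0$,
$$\|H*f_m\|_\infty\le n^{-2}\sum_l|f_m[l]|\le Cn^{-3/2}.$$
Together with (c), this gives
$$\|p_{K'}-p_K\|_\infty=\|H*f\|_\infty\le C\varepsilon. \tag{6.9}$$

*The bias.* We have $\|G_H(r,f)-G_H(r^\circ,f)\|\le C\sqrt{T_n}$. We treat the three parts of $f$ in turn.

For $|j|\le N+2m$, Lemma 6.2(i) and (b) give $|H[j]|\le2\ell^{12}\eta\,\omega(j)^2+n^{-2}$. Hence Lemma 6.2(ii) gives
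$$\|G_H(r^\circ,f_m)\|\le\|H*(f_mr^\circ)\|+\|H*f_m\|_\infty\le C\ell^{12}\eta\left(\sqrt B+m^{-s}\sqrt{\mathcal E}\right)+C/n .$$

Next let $z=r^\circ-a$. Its frequencies have $D>y_0$, so $\|z\|\le\ell^6\sqrt{\mathcal E}$. Since $gz$ has degree at most $3N$, (a) and (c) give $\|G_H(z,g)\|\le5\eta\|g\|_\infty\|z\|$. Adding (d), we get
$$\|G_H(r^\circ,g)\|\le C\ell^6\eta\,(m^{-s}+\delta)\left(\sqrt{\mathcal E}+1/n\right).$$

Finally, (b) with $l=0$ gives $\mathcal E_{K'}(r^\circ)\le5\mathcal E+2n^{-2}$. Thus
$$\|G_H(r^\circ,\nu)\|\le C\delta\int(K+K')(t)\,\|\Delta_tr^\circ\|\,dt\le C\delta\left(\sqrt{\mathcal E}+1/n\right).$$

By (6.1) and $A\ge c/n$, both $\delta\sqrt{\mathcal E}$ and $1/n$ are at most $C\varepsilon\sqrt A$. Therefore
$$\|G_H(r,f)\|\le C\varepsilon\sqrt A+C\ell^{14}q^{-1/2-s/d}\sqrt{\mathcal E}+C\sqrt{T_n}.$$
Since $p_{K'}(r_{K'}-r)=p_K(r_K-r)+G_H(r,f)$, (6.9) gives
$$\sqrt{B(K')}\le(1+C\varepsilon)\sqrt B+C\|G_H(r,f)\|.$$
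Squaring, and using $2xy\le\varepsilon x^2+\ell y^2$, we obtain
$$B(K')\le B+C\varepsilon A+C\ell^{29}q^{-1-2s/d}\mathcal E+C\ell T_n. \tag{6.10}$$

*The variance.* Put $\varepsilon'=\varepsilon+\sqrt{T_n}$. For each of $f$, $fr$ and $f/p_K^2$, the part with frequencies $|j|>3N$ has norm at most $C\varepsilon'$. For the first two, approximate $f$ by $P_Nf$ and $r$ by $r[0]+r^\circ$. For the third, replace $f$ by $P_bf$, with $b=\lceil\sqrt N\rceil$, in both numerator and denominator. This changes the function by at most $Cb^{-s}$ and makes it $Cb$-Lipschitz.

By (a), it follows that $\|H*(fr)\|\le C\varepsilon'$. With (6.9) we get $\|r_{K'}-r_K\|\le C\varepsilon'$, and hence $\|\beta_{K'}-\beta_K\|_\infty\le C\varepsilon'$.

The function $\beta_K$ is a sum of three correlations $t\mapsto\int u_1(x)u_2(x+t)\,dx$ of bounded functions. In each of them, one factor is $f/p_K^2$, $fr$ or $f$. The Cauchy-Schwarz inequality gives
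$$\sum_j|\beta_K[j]|\le C,\qquad \sum_{|j|>3N}|\beta_K[j]|\le C\varepsilon'.$$
Using the second part of (a) and $V_{K'}\le v\le2V$, we conclude that
$$\frac1n\left|\int K'^2\beta_{K'}-\int K^2\beta_K\right|\le\frac{C\varepsilon'V}n\le C\varepsilon'A\le C\varepsilon A+C\ell T_n .$$
Adding this to (6.10) proves (6.8). □

### 6.4. Completion of the proof

*The pilot.* We have $\mathbb P(\|\hat f-f\|_\infty>\delta)\le1/n$. This is clear when $f$ is known. Otherwise the bias is at most $Cb^{-s}=o(\delta)$, because $s>d/3$. Bernstein's exponential inequality, applied on a grid of polynomial size, bounds the stochastic error by
$$C\sqrt{b^d\ell/k}\le Cn^{-1/5}\ell^{-2}$$
with the required probability. The loss never exceeds $4$, so the exceptional event contributes at most $4/n$. We condition on a pilot outside this event.

*The selection.* Condition also on the middle observations. For a candidate $h$, let $L(h)=\int(h-r)^2f$ and let $\pi(h)$ be its penalty in (3.1). For $i>n-k$ put
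$$Z_i(h)=(Y_i-h(X_i))^2-(Y_i-r(X_i))^2 .$$
Then $|Z_i|\le4$, $\mathbb EZ_i=L(h)$ and $\mathbb EZ_i^2\le16L(h)$. So $\mathbb Ee^{-\varepsilon Z_i}\le e^{-\varepsilon(1-16\varepsilon)L(h)}$. Since $\sum_he^{-\varepsilon\pi(h)}\le1$,
$$\mathbb E\exp\left\{\varepsilon\max_h\Big[k(1-16\varepsilon)L(h)-\sum_iZ_i(h)-\pi(h)\Big]\right\}\le1 .$$
Apply Jensen's inequality and the definition of $\tilde r_n$, and then average over the middle observations. With (6.4), we get for every $q$, $v$ and $K'\in\mathcal L_{q,v}$
$$\mathbb E[L(\tilde r_n)\mid\hat f]\le(1+C\varepsilon)R_{n'}(K')+\ell^Cq/n+C\varepsilon v/n. \tag{6.11}$$

*The comparison.* Let $K$ be any kernel. Put $\rho=R_n(K)$ and $\gamma=\max(\varepsilon,\rho^{1/5})$. It suffices to prove (3.2) with $\rho$ in place of $\rho_n$. This is trivial if $\rho\ge c$, so we may apply Lemma 2.4.

In its first alternative, use (6.11) with $K'=0$ and $q=v=1$. In the second, write $A=A(K_1)\le(1+C\gamma)\rho$ and $\mathcal E=\mathcal E_{K_1}(r)$, and choose
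$$\theta=\frac d{2s+2d},\qquad q=\left\lceil\ell^{30}+(n\mathcal E)^\theta\right\rceil\le n,\qquad v=\lceil V_{K_1}\rceil\le CnA.$$
Then $q^{-1-2s/d}\mathcal E\le q/n$. Let $K'$ be the representative of $K_1$ given by Lemma 6.4. Since $\sup K'\le C\gamma^2n$, Lemmas 2.3 and 6.5 and (6.11) give
$$\mathbb E[L(\tilde r_n)\mid\hat f]\le(1+C\gamma)A+\frac{\ell^C}n\left\{1+(n\mathcal E)^\theta\right\}+C\ell T_n .$$

If $s>d/2$, then $3\theta<1$, and $n\mathcal E\le C(nA)^3$ by (6.1). Young's inequality bounds the middle term by $\varepsilon A+\ell^C/n$.

If $s\le d/2$, use $n\mathcal E\le Cn\sqrt A$ instead. Young's inequality bounds the middle term by
$$\varepsilon A+\ell^Cn^{-(1-\theta)/(1-\theta/2)}=\varepsilon A+\ell^C\kappa_n .$$

Since $\gamma\rho\le\varepsilon\rho+\rho^{6/5}$, (3.2) follows. □

*Proof of Corollary 3.2.* Let $K$ be the uniform density on a centered cube of side $h$, where $h\to0$ and $nh^d\to\infty$. Then $B(K)\le C\sup_{|t|\le h}\|\Delta_tr\|^2\to0$, so $\rho_n\to0$ by Lemma 2.3.

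Apply Lemma 2.4, with a fixed small $\gamma$, to a kernel of risk at most $\rho_n+1/n$. For large $n$ the first alternative is impossible, since $R_n(0)=\int r^2f>0$. By Lemma 6.1(ii),
$$C(\rho_n+1/n)\ge A(K_1)\ge c\left(\frac{\|r-r[0]\|^2}{V_{K_1}^4}+\frac{V_{K_1}}n\right)\ge c\,\|r-r[0]\|^{2/5}n^{-4/5}.$$
As $T_n=O(1/n)$, the right side of (3.2) is $(1+o(1))\rho_n$. The second assertion follows from Proposition 2.5. □

## 7. Proof of Theorem 3.3

Put
$$h=\rho^{1/4},\qquad m=\left\lceil(nh^2)^{1/(2s+2d)}\right\rceil,\qquad q=m^d,\qquad L=3m+1.$$
For $\zeta\in\{-1,1\}^q$, indexed by $l\in\{1,\dots,m\}^d$, define
$$a_\zeta(t)=\frac1{\ell\sqrt q}\sum_l\zeta_l\sin(2\pi l\cdot t).$$
Call $\zeta$ *good* if $\|a_\zeta\|_\infty\le1$. For uniformly random $\zeta$ and fixed $t$, Hoeffding's inequality gives $\mathbb P(|a_\zeta(t)|>1/2)\le2e^{-\ell^2/8}$. A union bound over a grid of polynomial size, as in Salem and Zygmund [20], shows that at least half of the sign vectors are good.

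Fix a good $\zeta^0$ and put $f=1+\frac12m^{-s}a_{\zeta^0}$. This density satisfies (C2) and (C3) with $F=2$: for degrees below $m$, approximate it by $1$. Define
$$z_\zeta(x)=\int a_\zeta(t)f(x+t)\,dt=\frac{m^{-s}}{4q\ell^2}\sum_l\zeta_l\zeta_l^0\cos(2\pi l\cdot x).$$
Then $|z_\zeta|\le1/4$ and $\int fz_\zeta=0$.

With $\psi(y)=\frac14\cos2\pi y$, let
$$r_\zeta(x)=\psi(Lx_1)+\frac h2\,\psi'(Lx_1)\,z_\zeta(x).$$
This is a trigonometric polynomial of degree at most $4m+1\le N$, and $|r_\zeta|\le1/2$. Let $Y\in\{-1,1\}$ have conditional mean $r_\zeta$. Then (C1) holds with $\sigma^2=3/4$, and $T_n=0$.

*The oracle.* If $w$ is integrable on the circle and $u$ has degree at most $3m$, comparison of frequencies gives
$$\int w(Lt_1)u(t)\,dt=\int w\int u. \tag{7.1}$$
On the circle, let $w_0=(2h)^{-1}1_{[-h,h]}$ and $w_1(y)=w_0(y)\,\mathrm{sign}(y)$. For good $\zeta$, the function
$$K(t)=w_0(Lt_1)+w_1(Lt_1)\,a_\zeta(t)$$
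is even, nonnegative and at most $1/h$. By (7.1), $\int K=1$ and $p_K=1$. By (7.1) and $\int fz_\zeta=0$,
$$K*(fr_\zeta)(x)=\int w_0(y)\psi(Lx_1+y)\,dy+z_\zeta(x)\int w_1(y)\psi(Lx_1+y)\,dy+O(h)\int w_1(y)\psi'(Lx_1+y)\,dy .$$
We have $\int w_1=0$, $\int yw_0(y)\,dy=0$ and $\int yw_1(y)\,dy=h/2$. Taylor's formula therefore shows that the right side is $r_\zeta(x)+O(h^2)$, uniformly in $x$. By Lemma 2.3 and $h\ge n^{-1/5}$,
$$\rho_n\le CA(K)\le C\left(h^4+\frac1{nh}\right)\le C\rho .$$
This proves (i) for every good $\zeta$.

*The lower bound.* Let $\mathrm{Ham}$ denote Hamming distance. By (7.1) and the choice of $m$,
$$\|r_\zeta-r_{\zeta'}\|^2\asymp\frac{h^2m^{-2s}}{q^2\ell^4}\,\mathrm{Ham}(\zeta,\zeta')\asymp\frac{\mathrm{Ham}(\zeta,\zeta')}{n\ell^4}.$$
A Hamming ball of radius $q/4$ contains at most $2^qe^{-q/8}$ points. So there are at least $e^{q/8}/2$ good vectors at mutual distance greater than $q/4$. We take the corresponding laws as our family.

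Their regression functions have mutual squared distances at least $cq/(n\ell^4)$. Because $|r_\zeta|\le1/2$, the Kullback-Leibler divergence between any two of the sample laws is at most
$$Cn\|r_\zeta-r_{\zeta'}\|^2\le Cq/\ell^4=o(q).$$
Also $q\to\infty$. By Fano's inequality [21, Chapter 2], every test among these laws errs with probability at least $1/2$ under one of them.

An estimator yields a test by choosing the nearest $r_\zeta$. Hence its maximal IMSE is at least $cq/(n\ell^4)$. Since $q\ge(n\sqrt\rho)^{d/(2s+2d)}$, this is (3.3). □

## References

[1] J. A. Fajardo, "A criterion for the fuzzy set estimation of the regression function," *Journal of Probability and Statistics*, vol. 2012, Article ID 593036, 2012.

[2] M. Falk and F. Liese, "LAN of thinned empirical processes with an application to fuzzy set density estimation," *Extremes*, vol. 1, pp. 323–349, 1999.

[3] C. J. Stone, "An asymptotically optimal window selection rule for kernel density estimates," *Annals of Statistics*, vol. 12, pp. 1285–1297, 1984.

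[4] W. Härdle and J. S. Marron, "Optimal bandwidth selection in nonparametric regression function estimation," *Annals of Statistics*, vol. 13, pp. 1465–1481, 1985.

[5] P. Hall and J. S. Marron, "Choice of kernel order in density estimation," *Annals of Statistics*, vol. 16, pp. 161–173, 1988.

[6] A. Kneip, "Ordered linear smoothers," *Annals of Statistics*, vol. 22, pp. 835–866, 1994.

[7] P. Rigollet, "Adaptive density estimation using the blockwise Stein method," *Bernoulli*, vol. 12, pp. 351–370, 2006.

[8] A. Goldenshluger and O. Lepski, "Universal pointwise selection rule in multivariate function estimation," *Bernoulli*, vol. 14, pp. 1150–1190, 2008.

[9] M. Lerasle, N. Magalhães, and P. Reynaud-Bouret, "Optimal kernel selection for density estimation," arXiv:1511.02112.

[10] H. Halconruy and N. Marie, "Kernel selection in nonparametric regression," *Mathematical Methods of Statistics*, vol. 29, pp. 32–56, 2020.

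[11] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Annals of Statistics*, vol. 40, pp. 2327–2355, 2012.

[12] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Applied and Computational Harmonic Analysis*, vol. 27, pp. 157–179, 2009.

[13] D. Ostrovsky, Z. Harchaoui, A. Juditsky, and A. Nemirovski, "Structure-blind signal recovery," arXiv:1607.05712.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Mathematical Journal*, vol. 113, pp. 399–419, 2002.

[16] J. R. Lee, "Covering the large spectrum and generalized Riesz products," arXiv:1508.07109.

[17] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, vol. 34, pp. 251–270, 1973.

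[18] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.

[19] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, 1978.

[20] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Mathematica*, vol. 91, pp. 245–301, 1954.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
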